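# Minibatch $f$-GAN: Which Divergence Is Minimized in High Dimension?

Claude

*Autonomous unpublished manuscript*

## Abstract

An $f$-GAN is designed to fit a generator under any $f$-divergence, and in one dimension different divergences do give different fits. We determine which fit minibatch training finds when the dimension $n$ is large. With an optimal variational function and batches of size $e^{\beta n}$, the update converges to the descent direction of a Rényi divergence whose order is set by $\beta$. The function $f$ decides only on which side of reverse KL this order lies, and where it stops moving as $\beta$ grows. Subexponential batches give reverse KL for every smooth, strongly curved $f$. The KL objective reaches maximum likelihood once $\log B$ exceeds the KL divergence, and the Jensen-Shannon objective reaches the minimum Chernoff information fit once $\log B$ exceeds that information. Below these thresholds both minimize the same Hoeffding exponent. An exponential barrier persists for all nonnegative reweightings of the batch and for trained variational functions. It is caused by positivity: for models without a phase transition, signed weights recover Rényi gradients from batches of polynomial size.

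## 1 Introduction

A generative neural sampler draws noise $z$ and returns $G_\theta(z)$. Its law $Q_\theta$ rarely equals the data law $P$, so the fitted model depends on how the mismatch is scored. The $f$-GAN of Nowozin, Cseke and Tomioka [1], which builds on [2, 3], lets the user choose this score among the $f$-divergences. Three objects should be kept apart:

- *The objective*, a divergence $D_f(P\|Q_\theta)$.
- *The update*, a gradient estimate from $B$ samples, often clipped or rescaled.
- *The learned model*, at which repeated updates settle.

In the univariate experiment of [1], the learned model is close to the minimizer of the objective and changes visibly with $f$. On natural images, three different divergences gave samples of similar quality. One possible reason is that the generator is rich enough for all fits to agree. We study the opposite situation, in which the model is wrong by a fixed amount per coordinate and the minimizers stay apart. Which of them does training find?

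Our contributions are as follows.

- We compute the limiting update for every exponential rate of the batch size. It has a Lyapunov function, which gives convergence and sharp batch size thresholds (Theorems 1 and 2).
- We prove a nonasymptotic barrier for all nonnegative sample weights, and we circumvent it with signed weights (Theorems 3 and 4).
- We show that with a trained, pooled variational function and subexponentially many samples, all monotone $f$-GAN objectives select the same integral probability metric fit (Theorem 5).

A bias toward reverse KL at small batch sizes is known in importance-weighted variational inference. Section 5 describes that work and what is added here.

## 2 Method

We first write the generator update as a weighted average. We then find its high-dimensional limit and the function that this limit minimizes.

### 2.1 The Generator Update

The $f$-GAN objective is
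$$F(\theta,\omega)=\mathbb E_P[T_\omega]-\mathbb E_{Q_\theta}[f^*(T_\omega)].$$
Assume that $P$ and $Q_\theta$ have positive smooth densities, put $u_\theta=p/q_\theta$, and let $f''>0$. Until Section 4 the variational function is the optimal one, $T=f'(u_\theta)$. Define
$$L=\log u_\theta(G_\theta(z)),\qquad \Xi=\nabla_{\theta'}\log u_\theta(G_{\theta'}(z))\big|_{\theta'=\theta}.$$

Since $f^*(f'(u))=uf'(u)-f(u)$, one sample contributes $w(e^L)\,\Xi$ to $-\nabla_\theta F$, where $w(u)=u^2f''(u)$. The non-saturating heuristic of [1, Section 3.2] has $w(u)=uf''(u)$ instead [5]. In both cases the update is a positive multiple of
$$\hat m=\frac1n\,\frac{\sum_{i=1}^B w(e^{L_i})\,\Xi_i}{\sum_{i=1}^B w(e^{L_i})},\tag{1}$$
where $n$ measures the size of the data. We assume that, for some $a\ge b$,
$$w(u)\asymp\min(u^a,u^b),\tag{2}$$
with constants independent of $u$. Table 1 lists the standard cases.

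| Divergence | $w(u)\asymp$ | Order $\rho$ | Order with heuristic |
|---|---|---|---|
| Pearson, $f=(u-1)^2$ | $u^2$ | $2$ | $1$ |
| KL | $u$ | $1$ | $0$ |
| Jensen-Shannon (JS), weighted JS, GAN | $\min(u,1)$ | $s_C(\theta)$ | $0$ |
| Squared Hellinger | $u^{1/2}$ | $1/2$ | $-1/2$ |
| Reverse KL | $1$ | $0$ | $-1$ |
| Neyman, $f=(u-1)^2/u$ | $u^{-1}$ | $-1$ | $-2$ |

**Table 1:** Sample weights and the orders defined in Section 2.3.

### 2.2 High-Dimensional Models

We consider a sequence of models indexed by $n$, with a fixed open parameter set $\Theta\subset\mathbb R^d$. Put
$$\Gamma_n(\theta,s,\lambda)=\tfrac1n\log\mathbb E\,e^{sL+\lambda\cdot\Xi},\qquad \Lambda_n(\theta,s)=\Gamma_n(\theta,s,0).$$
Let $\mathbb E_s$ denote expectation after tilting the noise by $e^{sL}$. Under this tilt the generated sample has density $R_s\propto p^sq_\theta^{1-s}$. Primes denote derivatives in $s$.

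Let $\mathcal D\subset\Theta\times\mathbb R$ be an open set whose sections in $s$ are intervals containing $[0,1]$. We assume:

**(A1)** Near $\mathcal D\times\{0\}$, the $\Gamma_n$ are finite and converge locally uniformly to a $C^3$ function $\Gamma$.

**(A2)** The function $\Lambda=\Gamma(\cdot,\cdot,0)$ satisfies $\Lambda''>0$ on $\mathcal D$.

**(A3)** Differentiation under the integral sign is valid, so that $\nabla_\theta\Lambda_n=s(1-s)\,\mathbb E_s[\Xi]/n$ on $\mathcal D$.

The identity in (A3) is
$$\nabla_\theta\int p^sq_\theta^{1-s}=(1-s)\int u_\theta^s\,\nabla_\theta q_\theta=s(1-s)\,\mathbb E[e^{sL}\Xi].$$
Condition (A1) is a Gärtner-Ellis hypothesis and does not require independence.

The basic example is a *block model*. Here $P=P_1^{\otimes n}$, and the generator applies one network to $n$ independent noise blocks, so that $Q_\theta=Q_{1,\theta}^{\otimes n}$. Then $\Gamma_n=\Gamma_1$, and (A2) says that $Q_{1,\theta}\neq P_1$. Passing data and generator through a common diffeomorphism changes neither $L$ nor $\Xi$, so the blocks need not be visible in the data.

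Define
$$D_s(\theta)=\frac{\Lambda(\theta,s)}{s(s-1)},\qquad k(\theta,s)=s\Lambda'-\Lambda,\qquad m(\theta,s)=\partial_\lambda\Gamma(\theta,s,0).$$
Thus $D_s$ is a rescaled Rényi divergence rate. By continuity, $D_0$ is the rate of $\mathrm{KL}(Q_\theta\|P)$ and $D_1$ is the rate of $\mathrm{KL}(P\|Q_\theta)$. The functions $k$ and $k-\Lambda'$ are the rates of $\mathrm{KL}(R_s\|Q_\theta)$ and $\mathrm{KL}(R_s\|P)$. Passing to the limit in (A3) gives
$$m(\theta,s)=-\nabla_\theta D_s(\theta).\tag{3}$$

Since $\Lambda(\theta,0)=\Lambda(\theta,1)=0$, the function $\Lambda(\theta,\cdot)$ has a unique minimizer $s_C(\theta)\in(0,1)$. The *Chernoff information* is $C(\theta)=-\Lambda(\theta,s_C)$.

### 2.3 The Limiting Update

Suppose that $n^{-1}\log B\to\beta\in[0,\infty)$. We define two orders.

- The *nominal order* $\rho(\theta)$ is the point of $[b,a]$ nearest to $s_C(\theta)$.
- The *effective order* $\sigma(\theta)$ is found by moving $s$ from $0$ toward $\rho(\theta)$. Stop when $k(\theta,s)$ reaches $\beta$ or $s$ reaches $\rho(\theta)$, whichever happens first.

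We assume that $(\theta,\sigma(\theta))\in\mathcal D$, which is automatic if $\rho\in[0,1]$. Since $k(\theta,0)=0$ and $k'=s\Lambda''$, the function $\sigma$ is continuous. Put
$$M(\theta)=m(\theta,\sigma(\theta)).$$

**Theorem 1.** *Assume (2) and (A1)–(A3). For every compact $K\subset\Theta$ and every $\epsilon>0$ there is $c>0$ such that, for large $n$ and all $\theta\in K$,*
$$\Pr\big(\|\hat m-M(\theta)\|>\epsilon\big)\le e^{-cn}.$$
*If $\beta=0$, this holds with $M=-\nabla D_0$ for arbitrary positive weights. If $(\theta,\rho(\theta))\in\mathcal D$ on $K$, the population update $\mathbb E[w\Xi]/(n\mathbb E[w])$ converges uniformly to $m(\theta,\rho(\theta))$.*

The proof is in Supplement B. A batch can imitate $R_s$ only if $\log B$ exceeds $\mathrm{KL}(R_s\|Q_\theta)$. Until this budget suffices for the nominal order, the update depends on $f$ only through the sign of $\rho$.

Two consequences hold at every batch size. With the non-saturating heuristic, both KL and JS have the reverse KL limit. Also, the weighted JS divergences of [6] have the same limit for every fixed weight in $(0,1)$, so they do not interpolate between the two KL divergences in this regime.

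### 2.4 The Limiting Objective

From now on let $\rho$ be either a constant or $s_C(\theta)$, as in every row of Table 1. Define
$$H(\theta)=\operatorname{sgn}(1-s)\sqrt{k(\theta,s)-\Lambda'(\theta,s)}\ \Big|_{s=\sigma(\theta)},\tag{4}$$
with one exception. If $\rho$ is a nonzero constant and $\sigma(\theta)=\rho$, put $H=\chi(D_\rho)$, where
$$\chi(x)=\begin{cases}x-\beta,&\rho=1,\\ |1-\rho|^{1/2}\operatorname{sgn}(x-\beta/\rho)\,|x-\beta/\rho|^{1/2},&\rho\ne1.\end{cases}$$
Lemma 2 in Supplement C shows that $H$ is continuous and decreases along $M$.

Formula (4) has a direct meaning. In a block model with $k(\theta,\sigma)=\beta$ and $0\le\sigma<1$, the square $H^2$ is the *Hoeffding exponent*
$$E_\beta(\theta)=\min\{\mathrm{KL}(R\|P_1):\ \mathrm{KL}(R\|Q_{1,\theta})\le\beta\}.\tag{5}$$
This is immediate for $\sigma=0$. Otherwise it follows from the identity
$$(1-s)\,\mathrm{KL}(R\|Q_{1,\theta})+s\,\mathrm{KL}(R\|P_1)=\mathrm{KL}(R\|R_s)-\Lambda(\theta,s),$$
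with $R_s$ the tilt of one block. So training minimizes reverse KL after giving the generator a free correction of $\log B$ nats.

**Corollary.** *Consider a block model in which the minima below are attained.*

1. *For KL, $H^2=E_\beta$ everywhere if $\beta<\min D_1$. If $\beta\ge\min D_1$, the minimizers of $H$ are the maximum likelihood fits.*
2. *For JS, $H^2=E_\beta$ everywhere if $\beta<\min C$. If $\beta\ge\min C$, the minimizers of $H$ are those of $C$.*

*Proof.* For KL we have $k(\theta,1)=D_1$. Hence $H=D_1-\beta\le0$ where $D_1\le\beta$, and $H=\sqrt{E_\beta}>0$ elsewhere. For JS we have $k(\theta,s_C)=C$. Hence $H^2=C$ where $C\le\beta$, and $H^2=E_\beta=\beta-\Lambda'(\theta,\sigma)>\beta$ elsewhere. ∎

### 2.5 Example: An Isotropic Gaussian Fit

**Setup.** Take a block model with $P_1=\mathcal N(0,\operatorname{diag}(1+\gamma,1-\gamma))$, where $0<\gamma<1$. The generator is $\sqrt\theta\,z$ with standard Gaussian $z$.

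**Results.** For each entry of Table 1, $M$ has exactly one zero, and it minimizes $H$. It is
$$\theta^*=\frac{1-\gamma^2}{1-\gamma y},\qquad y=\operatorname{sgn}(y_f)\min\Big(|y_f|,\sqrt{1-e^{-2\beta}}\Big).\tag{6}$$
Here $y_f\in(-1,1)$ solves $y(1-\gamma y)=\rho\gamma(1-y^2)$, and JS has the same $y_f$ as Hellinger. The threshold is $\beta_f=-\frac12\log(1-y_f^2)$. Supplement G contains the calculation.

| Divergence | Population fit | $\beta_f$ | $e^{392\beta_f}$ | Fit at $\beta=\frac{\log 4096}{392}$ |
|---|---|---|---|---|
| Pearson | 1.242 | 0.529 | $10^{90}$ | 0.729 |
| KL | 1.000 | 0.223 | $10^{38}$ | 0.729 |
| JS, Hellinger | 0.800 | 0.059 | $10^{10}$ | 0.729 |
| Reverse KL | 0.640 | 0 | 1 | 0.640 |
| Neyman | 0.515 | 0.089 | $10^{15}$ | 0.570 |

**Table 2:** Values for $\gamma=0.6$, without the heuristic. The last two columns use the dimension 784 and batch size 4096 of the MNIST experiment in [1]. They evaluate the limit formula and are not simulations.

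## 3 Algorithms

We now pass from one update to a training run. Each step uses a fresh batch.

### 3.1 Clipped and Normalized Gradient Methods

Gradient clipping and normalization both produce iterations of the form
$$\theta^{t+1}=\theta^t+\eta_t\,\hat m_t/\|\hat m_t\|,\qquad 0\le\eta_t\le\eta,\tag{7}$$
with no move if $\hat m_t=0$. The step length $\eta_t$ may depend on the past and on the current batch.

**Analysis.** Since steps can be very short, we measure time by path length.

**Theorem 2.** *Let $U$ be a bounded open set with $\bar U\subset\Theta$. Suppose that $M$ has exactly one zero $\theta^*$ in $\bar U$, and that $\theta^0\in U$ satisfies $H(\theta^0)<\min_{\partial U}H$. For every $\epsilon>0$ there are $\eta,\ell,c>0$ such that, for large $n$ and with probability at least $1-e^{-cn}$,*
$$\|\theta^t-\theta^*\|\le\epsilon\quad\text{whenever } t\le e^{cn}\text{ and }\textstyle\sum_{t'<t}\eta_{t'}\ge\ell .$$

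### 3.2 Arbitrary Nonnegative Weights

One might try a better $f$, a schedule of divergences, or weights based on ranks. All of these have the form
$$\theta^{t+1}=\theta^t+\Delta_t,\qquad \Delta_t=\sum_{i=1}^BW_{t,i}\,\Xi_{t,i},\qquad W_{t,i}\ge0,$$
with weights depending on the past and the current batch. Put $W_t=\sum_iW_{t,i}$. The next result does not use (A1)–(A3), and the number of parameters is arbitrary.

**Theorem 3.** *Suppose that $\mathbb E\,\Xi=-\nabla\mathcal R(\theta)$, where $\mathcal R(\theta)=\mathrm{KL}(Q_\theta\|P)$. Suppose also that, for some $\theta^R$ and $\mu,\nu>0$ and all $\theta,\lambda$,*
$$\langle\nabla\mathcal R(\theta),\theta-\theta^R\rangle\ge\mu\|\theta-\theta^R\|^2,\qquad \mathbb E\,e^{\lambda\cdot(\Xi-\mathbb E\Xi)}\le e^{\nu^2\|\lambda\|^2/2}.$$
*For a run using $N$ samples in total, put*
$$r=\frac\nu\mu\sqrt{2\log(N/\delta)},\qquad e_t=(\|\theta^t-\theta^R\|-r)_+ .$$
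*With probability at least $1-\delta$, every step satisfies*
$$e_{t+1}^2\le \exp(-2\mu W_t)\,e_t^2+\|\Delta_t\|^2 .$$

Up to discretization error, every such method is therefore drawn into a ball of radius $O(\sqrt{\log N})$ around the reverse KL fit.

For example, let $G_\theta(z)=\theta+z$ with standard Gaussian $z\in\mathbb R^n$, and let $\mu I\preceq-\nabla^2\log p\preceq\mu' I$. Then $\Xi=\nabla\log p(\theta+z)+z$ is Lipschitz in $z$. Gaussian concentration gives the hypothesis with $\nu=\max(|1-\mu|,|\mu'-1|)$, independently of $n$. If $P$ has identical independent coordinates whose two KL fits differ, the maximum likelihood fit lies at distance of order $\sqrt n$ from $\theta^R$. The ball reaches it only when $N=e^{\Omega(n)}$.

### 3.3 Signed Weights

Let $\hat m^{(s)}$ denote (1) with $w(u)=u^s$. Orders $s$ of size $n^{-1/2}$ cost only $O(1)$ nats, so small batches estimate their gradients well. We extrapolate from these orders.

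> **Algorithm 1: Signed update**
> 1. Draw one batch and compute the pairs $(L_i,\Xi_i)$.
> 2. Form $\hat m^{(s_0)},\dots,\hat m^{(s_J)}$ at orders $s_j=O(J/\sqrt n)$.
> 3. Return $\sum_jc_j\hat m^{(s_j)}$, with the interpolation coefficients $c_j$ of Supplement E.

**Theorem 4.** *Assume (A1) and (A3). Fix $\alpha\neq0$ and a compact $K$ with $K\times[0,\alpha]\subset\mathcal D$. Suppose that the functions $\Gamma_n(\theta,\cdot,\cdot)$ extend holomorphically to a fixed complex neighborhood of $[0,\alpha]\times\{0\}$, with a bound uniform in $n$ and $\theta\in K$. This holds for block models.*

*For every $\epsilon\in(0,\frac12)$ there are an integer $1\le J=O(\log(1/\epsilon))$ and a constant $C_\epsilon$ with the following property. For large $n$, all $\theta\in K$, and $B\ge C_\epsilon n^{J-1}/\delta$, the output of Algorithm 1 is within $\epsilon$ of $-\nabla D_\alpha(\theta)$ with probability at least $1-\delta$.*

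The estimator uses only the totals $L_i$ and $\Xi_i$, so it needs no knowledge of blocks. The proof of Theorem 2 applies to it with $H=D_\alpha$ and a bounded number of normalized steps. For $\alpha=1$ and any fixed accuracy, this reaches the maximum likelihood fit with polynomially many samples.

## 4 Trained Variational Functions

We now solve the empirical minimax problem instead of assuming that the variational function is optimal. Consider a block model and the pooled class
$$T(x)=g_f\Big(c+\sum_{j=1}^nv(x_j)\Big),\qquad c\in\mathbb R,\quad v\in\mathcal V,\quad |v|\le r,$$
where $g_f$ is the output activation. Let $\hat F$ be the objective computed from $N$ data samples and $N$ noise samples. Let
$$d_{\mathcal V}(\theta)=\sup_{v\in\mathcal V}\big(\mathbb E_{P_1}v-\mathbb E_{Q_{1,\theta}}v\big).$$

Call the objective *monotone* if $g_f$ and $h=f^*\circ g_f$ are nondecreasing, and if $\Phi(t)=\sup_c[g_f(c+t)-h(c)]$ is finite and strictly increasing. With the activations in the main text of [1]:

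- KL and reverse KL have $\Phi(t)=t$.
- Squared Hellinger has $\Phi(t)=2-2e^{-t/2}$.
- JS and GAN have $\Phi(t)=\text{const}-2\log(1+e^{-t/2})$.

For one sample, consider the largest deviation of $n^{-1}\sum_jv(x_j)$ from its mean, over $v$ and, for generated samples, over $\theta$. Let $\varepsilon_n$ bound its expectation for both kinds of sample. We assume that these suprema are measurable.

**Theorem 5.** *With probability at least $1-\delta$, simultaneously for all monotone objectives, every minimizer $\hat\theta$ of $\sup_{c,v}\hat F$ satisfies*
$$d_{\mathcal V}(\hat\theta)\le\inf_\theta d_{\mathcal V}(\theta)+4\varepsilon_n+4r\sqrt{2\log(2N/\delta)/n}.$$

If $\varepsilon_n\to0$ and $\log N=o(n)$, the choice of $f$ again disappears. This is a sampling effect. With exact expectations the KL objective gives
$$\sup_cF=n\big(\mathbb E_{P_1}v-\log\mathbb E_{Q_{1,\theta}}e^v\big),$$
which selects maximum likelihood whenever $\mathcal V$ contains the block log-ratios.

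Nowozin et al. single out Pearson as the case whose second term is not monotone. They use $f^*(t)=t+t^2/4$ on all of $\mathbb R$, which permits negative sample weights. For pooled functions this gives
$$\sup_cF=n\big(\mathbb E_{P_1}v-\mathbb E_{Q_{1,\theta}}v-\tfrac14\operatorname{Var}_{Q_{1,\theta}}v\big),$$
exactly $n$ times the one-block objective. It involves only means and a variance, so it does not depend on rare samples. As in Theorem 4, the escape comes from signed weights.

## 5 Related Work

*Divergences in GAN training.* Goodfellow [4] took the experiments of [1] as evidence that the divergence does not explain the behavior of GANs. Shannon et al. [5] identified the divergence minimized by the non-saturating heuristic. They also introduced tail weights, of which our $a,b$ are a reparametrization. Their analysis concerns population gradients. Qin et al. [7] explained the similarity of GAN losses by discriminator outputs confined to a range where the losses are nearly linear. In Theorem 5 the outputs have size $n$, and monotonicity takes the place of linearity.

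*Importance-weighted variational inference* is the closest earlier work. Geffner and Domke showed that unbiased $\alpha$-divergence gradients can have exponentially poor signal-to-noise ratio [8]. They observed empirically that self-normalized gradients drift toward reverse KL [9], in an experiment that our Gaussian example follows. Daudel et al. [10] and Daudel and Roueff [11] analyzed the collapse of power-weighted bounds and gradients when the batch is small relative to the divergence. The phenomenon at $\beta=0$ should be credited to this line of work. To our knowledge, it does not give the limit for $\beta>0$, the Hoeffding objective, the thresholds for the learned model, or the separation between nonnegative and signed weights.

*Exponential sample sizes.* Chatterjee and Diaconis [12] proved that importance sampling needs about $e^{\mathrm{KL}}$ samples, which is the threshold in the first part of the Corollary. The proof of Theorem 1 is an argument of random energy model type [13]. A related equivalence between best-of-$N$ selection and tilting appears in [14].

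*Extrapolation.* The conformal continuation in Theorem 4 follows Barvinok's interpolation method [15]. Signed corrections were used for evidence bounds in jackknife variational inference [16], and polynomial expansions in the log-weight were used in [17].

## 6 Discussion

In high dimension, choosing $f$ fixes a destination on the path of Rényi fits, and the batch size fixes how far along that path training can go. Our results suggest that adapting $f$ will do little for mode coverage at practical batch sizes, whereas signed estimators may help.

We have not analyzed the coupled dynamics of two trained networks, Adam, or generators without densities. Theorem 1 covers the Jeffrey divergence only at $\beta=0$. The exponent $J$ in Theorem 4 grows with the accuracy, and we do not prove that this is necessary. We report no experiments, so these results offer a mechanism for the image experiments of [1] without establishing their cause.

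---

# Supplementary Materials

## A Introduction

Sections B–F prove the five theorems, and Section G treats the example. Constants and $o(1)$ terms are uniform on the compact set under consideration.

We first justify (3). Each $\Gamma_n$ is convex in $\lambda$, so its partial derivatives at $\lambda=0$ lie between difference quotients. By (A1), $\mathbb E_s[\Xi]/n\to m(\theta,s)$ locally uniformly. Then (A3) gives $\nabla_\theta\Lambda=s(1-s)m$. This is (3) for $s\notin\{0,1\}$, and continuity gives the two remaining values.

## B Proof of Theorem 1

**Lemma 1.** *Let $Y=\|\Xi/n-m(\theta,s)\|$. For every compact subset of $\mathcal D$ and every $\delta>0$ there is $c>0$ such that, on that subset and for large $n$,*
$$\mathbb E_s\big[1\{|L/n-\Lambda'(\theta,s)|>\delta\}\big]\le e^{-cn},\qquad \mathbb E_s\big[Y1\{Y>\delta\}\big]\le e^{-cn}.$$

*Proof.* Let $X$ be $\pm(L/n-\Lambda')$ or $\pm$ a coordinate of $\Xi/n-m$. By (A1) and Taylor's theorem,
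$$\mathbb E_se^{n\lambda X}\le e^{n(C\lambda^2+o(1))}$$
for small fixed $\lambda>0$. For $\delta'>0$ we have
$$(1+X)1\{X>\delta'\}\le C_\lambda e^{n\lambda(X-\delta'/2)}.$$
If $C\lambda<\delta'/4$, the left side has exponentially small expectation. Take $\delta'=\delta/\sqrt d$ and sum over the finitely many choices of $X$. ∎

If $\beta=0$, Lemma 1 at $s=0$ and a union bound place every $\Xi_i/n$ within $\epsilon$ of $m(\theta,0)$, with probability $1-e^{-cn}$. Any positive weighted average is then within $\epsilon$ as well. So assume $\beta>0$.

Write $\sigma=\sigma(\theta)$, $\tau=\Lambda'(\theta,\sigma)$ and $k=k(\theta,\sigma)$. Put $\Psi(t)=\min(at,bt)$, so that $w(e^L)\asymp e^{\Psi(L)}$. Fix a small $\delta>0$. Each conclusion below holds outside an event of exponentially small probability.

**Step 1: the total weight.** Put $s=(1-\kappa)\sigma$ for a small $\kappa>0$. By strict monotonicity of $k$ on each side of $0$ and by compactness, $k(\theta,s)$ is bounded away from $\beta$ on $K$. Let
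$$A=\{|L/n-\Lambda'(\theta,s)|\le\kappa'\}.$$
Changing measure and using Lemma 1 gives
$$\Pr(A)\ge\tfrac12\exp\{-n(k(\theta,s)+|s|\kappa'+o(1))\}.$$

For small $\kappa'$, the quantity $B\Pr(A)$ is exponentially large. The binomial lower tail bound shows that at least $B\Pr(A)/2$ samples lie in $A$. On $A$ we have $\Psi(L)\ge n(\Psi(\tau)-C(\kappa+\kappa'))$, and $k(\theta,s)\le k$. Choosing $\kappa$ and then $\kappa'$ small enough gives
$$\sum_iw(e^{L_i})\ge B\exp\{n(\Psi(\tau)-k-\delta)\}.\tag{8}$$

**Step 2: an upper bound on each weight.** There is $r\in[b,a]$ with $\Psi(\tau)=r\tau$, such that $r=\sigma$ if $\sigma=\rho$, and $r-\sigma$ has the sign of $\rho$ otherwise. We check the cases.

- If $\sigma=\rho$, take $r=\rho$. This works because $\tau<0$ forces $\rho=a$, and $\tau>0$ forces $\rho=b$.
- If $0\le\sigma<\rho$ and $\tau<0$, take $r=a\ge\rho$.
- If $0\le\sigma<\rho$ and $\tau\ge0$, then $\rho>s_C$, so $\rho=b$. Take $r=b$.
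- If $\rho<\sigma\le0$, then $\rho=a$ and $\tau<0$. Take $r=a$.

Suppose that $\sigma\ne\rho$, so that $k=\beta$. On the event
$$E=\{\operatorname{sgn}(\rho)(L/n-\tau)>\delta\}$$
we have $\sigma L\ge n\sigma\tau$. By Lemma 1,
$$\Pr(E)=\mathbb E_\sigma\big[e^{n\Lambda_n(\theta,\sigma)-\sigma L}1_E\big]\le e^{-n(\beta+c(\delta)-o(1))}.$$
A union bound shows that no sample lies in $E$.

In both cases the inequality $\Psi(L_i)\le rL_i$ now gives
$$w(e^{L_i})\le C\exp\{n\Psi(\tau)+\sigma(L_i-n\tau)+Cn\delta\}\quad\text{for all }i,\tag{9}$$
where $C$ does not depend on $\delta$.

**Step 3: samples with atypical gradients.** Put $Y_i=\|\Xi_i/n-M(\theta)\|$ and
$$Z=\sum_ie^{\sigma(L_i-n\tau)}\,Y_i\,1\{Y_i>\epsilon/2\}.$$
Changing measure and using Lemma 1 gives $\mathbb EZ\le Be^{-n(k+c_\epsilon-o(1))}$, where $c_\epsilon>0$ does not depend on $\delta$. By Markov's inequality, $Z\le Be^{-n(k+c_\epsilon/2)}$. Combining this with (8) and (9),
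$$\|\hat m-M(\theta)\|\le\frac\epsilon2+C\exp\{n((C+1)\delta-c_\epsilon/2)\}.$$
Choosing $\delta$ small proves the first claim.

For the population update, take $\beta>\max_Kk(\theta,\rho(\theta))$, so that $\sigma=\rho$. Then (9) holds without any exceptional event. The bound on $\Pr(A)$ gives (8) in expectation, and the bound on $\mathbb EZ$ finishes the argument in the same way. ∎

## C Proof of Theorem 2

**Lemma 2.** *The function $H$ is continuous. For each compact $K\subset\Theta$ there is $c_0>0$ with the following property. If a segment in $K$ has unit direction $e$, and $\langle M,e\rangle\ge\kappa>0$ along it, then $H$ decreases along it at rate at least $c_0\kappa$.*

*Proof.* If $\beta=0$ or $\rho=0$, then $H=\sqrt{D_0}$ and $M=-\nabla D_0$, which suffices. Otherwise $\Theta$ is covered by the relatively closed sets
$$\mathcal S=\{k(\theta,\sigma)=\beta\},\qquad \mathcal F=\{\sigma=\rho\}.$$

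*Near a point of $\mathcal S$.* Since $k'=s\Lambda''\ne0$, the equation $k(\theta,s)=\beta$ defines a $C^1$ function $s(\theta)$, which equals $\sigma$ on $\mathcal S$. Taylor's formula gives
$$k-\Lambda'=(1-s)^2A,\qquad A(\theta,s)=\int_0^1t\,\Lambda''(\theta,1+t(s-1))\,dt>0.$$
So (4) agrees on $\mathcal S$ with the $C^1$ function $H_1=(1-s(\theta))\sqrt A$.

Along $s(\theta)$ we have $\Lambda'=(\Lambda+\beta)/s$. The right side is stationary in $s$ there, so its total gradient in $\theta$ is $\nabla_\theta\Lambda/s=(1-s)m$. Since $H_1^2=\beta-\Lambda'$, we obtain, for $s\neq1$,
$$\nabla H_1=-\frac{m}{2\sqrt A}.\tag{10}$$
At $s=1$ we have $k=D_1$ and $\Lambda''=2A$. Implicit differentiation gives $\nabla s=m/(2A)$, so (10) holds there too.

*On $\mathcal F$.* If $\rho$ is constant, then $H=\chi(D_\rho)$ and $\nabla D_\rho=-M$. The difference quotients of $\chi$ are bounded below by a positive constant on bounded sets. If $\rho=s_C$, then $H=\sqrt C$ and $\nabla C=-s_C(1-s_C)M$.

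*On $\mathcal S\cap\mathcal F$.* The two expressions agree. For constant $\rho\ne1$ this follows from
$$k-\Lambda'=(1-\rho)(D_\rho-k/\rho)$$
at $s=\rho$. For $\rho=1$ both vanish, and for $\rho=s_C$ both equal $\sqrt\beta$. Hence $H$ is continuous.

At every point of the segment, the upper right Dini derivative of $H$ is bounded by the largest of those of the pieces containing that point. It is therefore at most $-c_0\kappa$, with $c_0$ uniform by compactness. A continuous function with this property decreases at rate at least $c_0\kappa$. ∎

The minimum of $H$ on $\bar U$ is attained in $U$. By Lemma 2 it is attained only at $\theta^*$.

Choose $h_1$ with $H(\theta^*)<h_1<\min_{\partial U}H$, such that $\{H\le h_1\}\cap\bar U$ lies within $\epsilon$ of $\theta^*$. Choose $h_0\in(H(\theta^*),h_1)$. There is $\kappa>0$ with $\|M\|\ge4\kappa$ on $\{H\ge h_0\}\cap\bar U$. Put
$$K_0=\{\theta\in\bar U:H(\theta)\le\max(h_1,H(\theta^0))\}.$$
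Take $\eta<\operatorname{dist}(K_0,\partial U)$ so small that, over distances at most $\eta$ in $\bar U$, the field $M$ varies by at most $\kappa$ and $H$ varies by at most $h_1-h_0$.

Apply Theorem 1 conditionally at each step and take a union bound. For small $c$, with probability at least $1-e^{-cn}$, we have $\|\hat m_t-M(\theta^t)\|\le\kappa$ for all $t\le e^{cn}$ before the first exit from $K_0$. On this event there are two cases.

- If $H(\theta^t)\ge h_0$, then $\langle M,\hat m_t/\|\hat m_t\|\rangle\ge\kappa$ along the whole step. So $H$ drops by at least $c_0\kappa\eta_t$.
- If $H(\theta^t)<h_0$, then $H(\theta^{t+1})\le h_1$.

Thus the iterates never leave $K_0$, and once in $\{H\le h_1\}$ they stay there. They have entered that set by the time the path length reaches
$$\ell=1+\frac{(H(\theta^0)-h_0)_+}{c_0\kappa}.\qquad\blacksquare$$

## D Proof of Theorem 3

If $e_t=0$, then $e_{t+1}\le\|\Delta_t\|$ and there is nothing to prove. Otherwise let $v_t$ be the unit vector from $\theta^R$ toward $\theta^t$. Given the past, $\langle\Xi_{t,i},v_t\rangle$ is sub-Gaussian with mean at most $-\mu(r+e_t)$. Hence
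$$\Pr\big(\langle\Xi_{t,i},v_t\rangle>-\mu e_t\mid\text{past}\big)\le e^{-\mu^2r^2/(2\nu^2)}=\delta/N.$$
With probability at least $1-\delta$, none of these $N$ events occurs. Since the weights are nonnegative, $\langle\Delta_t,v_t\rangle\le-\mu W_te_t$. The point $\theta^R+rv_t$ lies in the ball of radius $r$, so
$$e_{t+1}^2\le\|e_tv_t+\Delta_t\|^2\le(1-2\mu W_t)e_t^2+\|\Delta_t\|^2.$$
Finally use $1-x\le e^{-x}$. ∎

## E Proof of Theorem 4

**Block models.** The function $\mathbb E\,e^{sL+\lambda\cdot\Xi}$ for one block is holomorphic and uniformly bounded near $[0,\alpha]\times\{0\}$. At real points it is positive and bounded away from zero. By Cauchy's estimate it has positive real part, bounded away from zero, on a smaller complex neighborhood. Its logarithm $\Gamma_1=\Gamma_n$ is therefore holomorphic and bounded there.

**Interpolation.** Put $m_n(s)=\partial_\lambda\Gamma_n(\theta,s,0)$. Choose a thin open rectangle $\Omega$ containing $[0,\alpha]$ and symmetric about the real axis. By Cauchy's estimates, $m_n$, $m_n'$, $\Lambda_n''$ and $\partial_\lambda^2\Gamma_n(\theta,\cdot,0)$ are uniformly bounded on $\Omega$.

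Let $\psi$ map the unit disc conformally onto $\Omega$, with $\psi(0)=0$ and $\psi$ real on the real axis. Choose its sign so that $\zeta=\psi^{-1}(\alpha)\in(0,1)$. For $0\le j\le J$ define
$$\zeta_j=\frac j{\sqrt n},\qquad s_j=\psi(\zeta_j),\qquad c_j=\prod_{i\ne j}\frac{\zeta-\zeta_i}{\zeta_j-\zeta_i}.$$
For large $n$ all $\zeta_j$ lie in $[0,\zeta]$, so $|c_j|\le n^{J/2}$.

Apply Hermite's formula for the interpolation remainder to $m_n\circ\psi$, on circles of radius tending to $1$. It gives
$$\Big\|m_n(\alpha)-\sum_jc_jm_n(s_j)\Big\|\le\frac{\sup_\Omega\|m_n\|}{1-\zeta}\Big(\frac{\zeta}{1-J/\sqrt n}\Big)^{J+1}.$$
This is at most $\epsilon/3$ for some $J=O(\log(1/\epsilon))$ and all large $n$. By Section A, also $\|m_n(\alpha)+\nabla D_\alpha\|\le\epsilon/3$ for large $n$.

**Sampling error.** Fix $s=s_j=O(J/\sqrt n)$ and put $\bar w=e^{sL-n\Lambda_n(s)}$. Then $\mathbb E\bar w=1$, and
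$$\mathbb E\bar w^2=e^{n(\Lambda_n(2s)-2\Lambda_n(s))}\le C_J,$$
because $\Lambda_n(0)=0$ and $\Lambda_n''$ is bounded.

The vector $X=\bar w\,(\Xi/n-m_n(s))$ has mean zero. Under $\mathbb E_{2s}$, the vector $\Xi/n$ has mean $m_n(2s)$ and covariance $O(1/n)$. Therefore
$$\mathbb E\|X\|^2=\mathbb E[\bar w^2]\,\big(\|m_n(2s)-m_n(s)\|^2+O(1/n)\big)\le C_J/n .$$

Now $\hat m^{(s)}-m_n(s)$ is the batch mean of $X$ divided by the batch mean of $\bar w$. Apply Chebyshev's inequality to both means and take a union bound over $j$. After enlarging $C_J$, and for $B\ge C_J/\delta$, with probability at least $1-\delta$ we have
$$\|\hat m^{(s_j)}-m_n(s_j)\|\le \frac{C_J}{\sqrt{nB\delta}}\quad\text{for all }j.$$
The total sampling error is at most $(J+1)C_Jn^{J/2}/\sqrt{nB\delta}$. This is at most $\epsilon/3$ when $B\ge C_\epsilon n^{J-1}/\delta$. ∎

## F Proof of Theorem 5

Changing one block changes the uniform deviation of a sample by at most $2r/n$. McDiarmid's inequality and a union bound show that, with probability at least $1-\delta$, all $2N$ deviations are at most
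$$\Delta=\varepsilon_n+r\sqrt{2\log(2N/\delta)/n}.$$
This event does not involve $f$.

On it, every real logit is within $n\Delta$ of $c+n\mathbb E_{P_1}v$, and every generated logit is within $n\Delta$ of $c+n\mathbb E_{Q_{1,\theta}}v$. Write $d_v(\theta)=\mathbb E_{P_1}v-\mathbb E_{Q_{1,\theta}}v$. Monotonicity of $g_f$ and $h$ gives
$$\Phi\big(n(d_v(\theta)-2\Delta)\big)\le\sup_c\hat F\le\Phi\big(n(d_v(\theta)+2\Delta)\big).$$
Since $\hat\theta$ is a minimizer, for all $v$ and $\theta$,
$$\Phi\big(n(d_v(\hat\theta)-2\Delta)\big)\le\Phi\big(n(d_{\mathcal V}(\theta)+2\Delta)\big).$$
As $\Phi$ is strictly increasing, $d_v(\hat\theta)\le d_{\mathcal V}(\theta)+4\Delta$. Take the supremum over $v$ and the infimum over $\theta$. ∎

## G Details of the Gaussian Example

Put $v_{1,2}=1\pm\gamma$ and $t_j=\theta/v_j-1$. For one block,
$$\Xi=-\frac1{2\theta^2}\sum_jt_jx_j^2,$$
and $L$ is also quadratic. Conditions (A1)–(A3) hold on $\mathcal D=\{1+st_j>0,\ j=1,2\}$.

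The tilt $R_s$ has variances $\theta r_j$, where $r_j=(1+st_j)^{-1}$. Hence
$$m=-\frac1{2\theta}\sum_jt_jr_j,\qquad k=\frac12\sum_j(r_j-1-\log r_j).$$
The function $k$ diverges at each finite endpoint of a section of $\mathcal D$, so $\sigma$ is well defined.

Since $st_jr_j=1-r_j$, the equation $m=0$ implies $r_{1,2}=1\pm y$ for some $y\in(-1,1)$. Solving shows that the zeros of $m$ form the curve
$$\theta=\frac{1-\gamma^2}{1-\gamma y},\qquad s=\frac{y(1-\gamma y)}{\gamma(1-y^2)},\qquad k=-\tfrac12\log(1-y^2).$$
On this curve $ds/dy$ has the sign of $1-2\gamma y+y^2>0$, so $s$ increases from $-\infty$ to $\infty$. The definition of $\sigma$ then gives (6) for constant $\rho$.

For JS, the variances of $R_s$ relative to $P_1$ are $1\mp\tilde y$, where $\tilde y=(\gamma-y)/(1-\gamma y)$. So on the curve
$$\Lambda'=\tfrac12\log\frac{1-\tilde y^2}{1-y^2}.$$
For $y\ge0$ this changes sign exactly once, at $y=\tilde y$. That equation is $\gamma y^2-2y+\gamma=0$, which is also the equation for $s=1/2$. This proves (6) for JS.

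Finally, $M>0$ for $\theta\le1-\gamma$ and $M<0$ for $\theta\ge1+\gamma$. By Lemma 2 the unique zero of $M$ minimizes $H$, and Theorem 2 applies in a neighborhood of it. ∎
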